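\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bf Healthcare Rationing with Tied Categories:\\ Uniqueness and Optimal Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reserve system rations identical units through categories, each with a hard capacity and its own strict priority list. Sun's Sequential Category Updating (SCU) rule has strong efficiency, fairness and incentive properties, and is characterized when the precedence order over categories is strict. Ties in that order are broken by index, which can decide the fate of two thirds of the agents even with two categories.

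We extend the rule and its characterization to every weak precedence order. The new axiom asks tied categories to descend their lists at paces proportional to their capacities. Our deterministic polynomial-time rule equals SCU on strict orders and keeps the properties established for SCU, with the precedence axiom adapted to ties. Its tie-breaking decides whether an agent is served for at most one agent per tied category. The axioms determine the recipients up to $\sum_t\lfloor |T_t|/2\rfloor$ replacements, where the $T_t$ are the classes of the precedence order. For every precedence order, both bounds are optimal among non-wasteful, priority-respecting rules that use names only to break ties. With lotteries, the ex-ante axioms determine the assignment probabilities uniquely, and the resulting rule is symmetric and respects improvements.
\end{abstract}

\section{Introduction}
When vaccines or ventilators are scarce, a health authority must weigh the claims of several groups. A \emph{reserve system} \citep{PSUY24} does so by dividing the supply among categories that have their own eligibility criteria and priorities. Four requirements are standard: units go only to eligible agents, no usable unit is wasted, no unserved agent outranks a recipient in that recipient's category, and as many agents as possible are served \citep{AB24}.

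\citet{Sun25} adds a weak \emph{precedence order}, under which some categories are processed in sequence and others simultaneously. His main results concern the Sequential Category Updating (SCU) rule. It satisfies twelve axioms and properties (his Theorem~4), and it is characterized by axioms when the precedence order is strict (his Theorem~5).

SCU handles tied categories by putting them in index order. This step can dominate the outcome.

\begin{example}\label{ex:large}
Two tied categories have capacity $2m$ each. Both lists begin with the same $2m$ agents. Each list then continues with $2m$ private agents, who are eligible nowhere else. SCU gives the shared agents to the category with the smaller index. It therefore serves none of that category's private agents and all of the other's. The indices decide the fate of $4m$ of the $6m$ agents.
\end{example}

Units are indivisible, so some tie-breaking is unavoidable. Our first question is: \emph{how few agents can be left to tie-breaking by a rule that keeps the guarantees of SCU?} Our second question is: \emph{what remains of the uniqueness theorem when the precedence order has ties?}

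Let $T_1,\dots,T_L$ be the classes of the precedence order, which we call \emph{tiers}, and put
\[
\tau=\sum_{t:\,|T_t|\ge 2}|T_t|,\qquad \beta=\sum_{t=1}^L\big\lfloor |T_t|/2\big\rfloor .
\]
These numbers do not depend on the population or the capacities, and both vanish for strict orders. We work in Sun's model, with strict priorities and hard capacities. Our contributions are listed below and compared with SCU in Table~\ref{tab:compare}.

\begin{itemize}
\item \textbf{First,} we introduce the Tiered Depth Balancing (TDB) rule. It equals SCU on strict orders and has all twelve properties on every weak order (Theorem~\ref{thm:properties}). Respect for precedence is taken here in a form adapted to ties, because the original condition can be unsatisfiable when ties are left unbroken (Example~\ref{ex:tie}). With $n$ agents and $k$ categories, TDB runs in time $O(nk^2(k^2+\log n))$ (Theorem~\ref{thm:time}).

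\item \textbf{Second,} we remove strictness from the uniqueness theorem. Any two matchings that satisfy Sun's two maximality axioms and our axiom of \emph{balanced precedence} differ by at most $\beta$ replacements of recipients (Theorem~\ref{thm:unique}). Under TDB, all tie-breaking orders together affect the service of at most $\tau$ agents. For every precedence order, no non-wasteful, priority-respecting rule that uses names only to break ties can improve either bound (Theorem~\ref{thm:tight}). In Example~\ref{ex:large}, TDB always serves the shared agents and the best $m$ private agents of each category.

\item \textbf{Third,} we show that lotteries restore exact uniqueness. For every weak order, exactly one vector of assignment probabilities satisfies the ex-ante axioms. It needs no tie-breaking, respects improvements, and leaves at most $k$ agents uncertain of being served (Theorem~\ref{thm:random}).
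\end{itemize}

\begin{table}[tb]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \textbf{SCU} & \textbf{TDB} & \textbf{Random rule}\\
\midrule
four fundamental axioms & \checkmark & \checkmark & ex post\\
three sequential axioms & \checkmark & \checkmark & ex post\\
two incentive properties & \checkmark & \checkmark & for probabilities\\
three consistency properties & \checkmark & \checkmark & for probabilities\\
\midrule
agents whose service depends on tie-breaking & can be $2n/3$ & at most $\tau$ & none\\
uniqueness under strict orders & \checkmark & \checkmark & \checkmark\\
uniqueness under weak orders & -- & up to $\beta$ recipients & \checkmark\\
\bottomrule
\end{tabular}
\caption{Comparison with SCU. Respect for precedence is read as in Definition~\ref{def:weak}. Uniqueness under weak orders uses Definitions~\ref{def:balanced} and~\ref{def:exante}.}
\label{tab:compare}
\end{table}

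\section{Related Work}
The model is due to \citet{PSUY24}. \citet{AB24} satisfy the four fundamental axioms with a rule that respects improvements and uses a baseline order over agents. \citet{Sun25} replaces the baseline by an order over categories.

\citet{DIY26} extend SCU to school choice with soft reserves and embed it in deferred acceptance. They also process classes of categories jointly, and characterize the admitted students for a given strict order of the classes. The categories in one of their classes must share a priority ranking. Our tiers may contain categories with unrelated rankings, but we consider only one institution.

\citet{Del21} initiated the simultaneous processing of reserves, and characterizes a solution that divides an agent's unit equally among the categories for which she qualifies. \citet{Aziz23} gives further anonymous and neutral probabilistic rules. These works obtain symmetry through fractional allocations. The observation that ex-ante respect for priorities leaves at most one fractionally served agent per category goes back to Delacr\'etaz.

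Technically, the closest work is by \citet{BEK23}. They show that maximum-weight matchings with small rank-based perturbations satisfy the fundamental axioms, and they use such weights to optimize the worst rank served. With one tier, TDB is essentially a weighted rule of this kind. Within each tier its objective is that of a \emph{generous} matching \citep{Man13}. Our contribution is the precedence axiom, the incentive analysis, the uniqueness theorems and the tight bounds on tie-breaking.

\section{Preliminaries}
A \emph{sequential reserve system} is a tuple $S=(I,C,q,\succ,C^*,\unrhd)$ with $n$ agents $I$ and $k$ categories $C$. Category $c$ has an integer capacity $q_c\ge1$ and a \emph{list} of eligible agents, strictly ordered by $\succ_c$. The categories in $C^*\subseteq C$ are \emph{preferential}. The weak order $\unrhd$ on $C$ has strict part $\rhd$ and tiers $T_1,\dots,T_L$, with $T_1$ processed first. By convention $c\rhd\emptyset$ for all $c$.

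An \emph{edge} is a pair $(i,c)$ with $i$ on the list of $c$. Its \emph{rank} $r(i,c)$ is the place of $i$ on that list, starting from $1$. For other pairs $r(i,c)=\infty$. Let $E$ be the set of edges and $E_t$ the set of edges at categories in $T_t$.

A \emph{matching} is a set $\mu\subseteq E$ with at most one edge at each agent and at most $q_c$ edges at each category $c$. The number of its edges at $c$ is the \emph{load} of $c$. We write $\mu_t=\mu\cap E_t$, $\mu(i)$ for the category of $i$ (or $\emptyset$), and $R(\mu)$ for the set of matched agents, or \emph{recipients}.

\subsection{Fundamental Axioms}
\emph{Eligibility compliance} is built into our definition of a matching. A matching \emph{respects priorities} if no unmatched agent is above an agent matched to $c$ on the list of $c$. It is \emph{non-wasteful} if every category with an unmatched eligible agent is full. It has \emph{maximum cardinality} if no matching is larger; this implies non-wastefulness.

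A matching is a \emph{maximum beneficiary assignment} if it maximizes the number $b(\mu)$ of edges at $C^*$. We call a matching \emph{optimal} if it maximizes both $|\mu|$ and $b(\mu)$. One always exists, because augmenting a maximum beneficiary assignment lowers no load \citep[Lemma~1]{Sun25}. Any matching with the same loads as an optimal matching is optimal.

We use the following standard decomposition. Given matchings $\mu$ and $\nu$, direct the edges of $\nu\setminus\mu$ from agents to categories and those of $\mu\setminus\nu$ from categories to agents. This digraph splits into edge-disjoint \emph{pieces}. Each piece is a simple cycle, or a simple path from a vertex with excess outdegree to a vertex with excess indegree.

\begin{lemma}\label{lem:pieces}
If $\mu$ and $\nu$ are optimal and $K$ is a piece, then $\mu\sd K$ and $\nu\sd K$ are optimal matchings.
\end{lemma}
\begin{proof}
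Switching $K$ changes degrees only at the ends of a path. There it moves the degree one unit toward its value in the other matching, so both sets are matchings. Their cardinalities add up to $|\mu|+|\nu|$, and their values of $b$ add up to $b(\mu)+b(\nu)$. Hence both attain both maxima.
\end{proof}

\subsection{Additional Properties for Algorithms}
A system $S'$ is an \emph{improvement for $i$} over $S$ if the two systems coincide after $i$ is deleted from all lists, and no rank of $i$ is larger in $S'$ than in $S$. A rule \emph{respects improvements} if an agent matched in $S$ is matched in every improvement for her. This implies \emph{no incentive to hide}: an unmatched agent cannot become matched by leaving some lists.

The three consistency properties of \citet{Sun25} are \emph{independence of baseline}, \emph{consistent matched agents} and \emph{consistent matching}. They hold for any rule that returns a uniquely specified matching without consulting a baseline order over agents.

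\subsection{The SCU Rule}
SCU first refines $\unrhd$ to a strict order using indices. It then scans the edges category by category, going down each list. It fixes an edge if some optimal matching contains that edge and all edges fixed so far. The fixed edges form an optimal matching, which is the output.

\section{Processing Tied Reserves}

\subsection{Previous Axioms}
Besides maximum beneficiary assignment, \citet{Sun25} uses two sequential axioms. Both concern agents $i,j$ such that $c=\mu(j)$ satisfies $c\rhd\mu(i)$ and $i\succ_c j$. \emph{Order preservation by swapping} forbids such a pair if $j$ is eligible for $\mu(i)$. \emph{Respect for precedence} forbids such a pair if some optimal matching contains $(i,c)$, all edges of $\mu$ at categories $c'\rhd c$, and all edges of $\mu$ above $i$ at $c$.

The second axiom needs two adjustments.

\begin{example}\label{ex:tie}
Let all categories be preferential with capacity one. First let $c_1$ and $c_2$ be tied ahead of $c_3$, with lists
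\[
c_1:\ a\succ a',\qquad c_2:\ b\succ b',\qquad c_3:\ a\succ b.
\]
An optimal matching fills all three categories. If $c_3$ receives $a$, then $c_1$ receives $a'$, and the matching $\{(a,c_1),(b',c_2),(b,c_3)\}$ shows that the pair $a,a'$ is forbidden. The case where $c_3$ receives $b$ is symmetric. So no optimal matching respects precedence unless the tie is broken first.

Next, take two strictly ordered categories and a single agent eligible for both. There is no pair of agents, so both optimal matchings respect precedence. Uniqueness therefore needs a condition on vacant units, even for strict orders.
\end{example}

The following version also protects the categories tied with $c$, and it does not require a second agent. At a category that is tied with no other, it implies the original condition.

\begin{definition}[Respect for Weak Precedence]\label{def:weak}
A matching $\mu$ respects weak precedence if there are no edge $(i,c)\notin\mu$ and optimal matching $\nu$ such that $\nu$ contains $(i,c)$, all edges of $\mu$ at categories $c'\ne c$ with $c'\unrhd c$, and all edges of $\mu$ above $i$ at $c$.
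\end{definition}

\subsection{A New Axiom}
Definition~\ref{def:weak} does not say how tied categories should share. Imagine that they descend their lists together, at speeds proportional to their capacities. Category $c$ then reaches agent $i$ at time
\[
d(i,c)=r(i,c)/q_c,
\]
which we call the \emph{depth} of the edge. Our axiom asks each tier to fill as many units as it can, and to avoid a deep edge whenever shallower edges could replace it. Only later tiers may be rearranged for this purpose.

\begin{definition}[Balanced Precedence]\label{def:balanced}
A matching $\mu$ is \emph{balanced} if it is optimal and there are no tier $t$ and optimal matching $\nu$ such that $\nu_s=\mu_s$ for all $s<t$ and either
\begin{itemize}
\item[(a)] $|\nu_t|>|\mu_t|$, or
\item[(b)] $|\nu_t|=|\mu_t|$, $\nu_t\ne\mu_t$, and $\displaystyle\max_{e\in\nu_t\setminus\mu_t}d(e)<\max_{e\in\mu_t\setminus\nu_t}d(e)$.
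\end{itemize}
\end{definition}

\begin{proposition}\label{prop:implies}
A balanced matching $\mu$ satisfies the four fundamental axioms, maximum beneficiary assignment, order preservation by swapping, and respect for weak precedence. If the precedence order is strict, then $\mu$ is the SCU matching.
\end{proposition}
\begin{proof}
Optimality gives both maximality axioms and non-wastefulness. If an unmatched agent $i$ is above an agent $j$ matched to $c$, replacing $(j,c)$ by $(i,c)$ preserves loads and gives (b). If a pair $i,j$ violates order preservation, swapping their categories preserves loads and gives (b) in the tier of $\mu(j)$.

Suppose that $(i,c)$ and $\nu$ violate Definition~\ref{def:weak}, with $c\in T_t$. Let $K$ be the piece containing $(i,c)$. By Lemma~\ref{lem:pieces}, $\mu'=\mu\sd K$ is optimal. In tiers $1,\dots,t$, every edge of $\mu\setminus\nu$ lies at $c$ below $i$, and $K$ contains at most one such edge. Thus $\mu'_s\supseteq\mu_s$ for $s<t$. Equality holds, since the first strict inclusion would give (a). In tier $t$, the matching $\mu'$ gains $(i,c)$ and loses at most one edge, which is deeper than $(i,c)$. Either its size there is larger, giving (a), or this exchange is the only change there, giving (b).

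Finally, let the order be strict and suppose that the SCU matching $\nu$ differs from $\mu$. Let $e$ be the first edge of $\mu\sd\nu$ in the scan. If $e\in\mu$, then $\mu$ contains $e$ and all previously fixed edges, so SCU would have fixed $e$. If $e\in\nu$, then $e$ and $\nu$ violate Definition~\ref{def:weak}.
\end{proof}

\section{Tiered Depth Balancing Rule}
A \emph{position} is a pair $(c,r)$ with $c\in C$ and $1\le r\le n$. The edge $(i,c)$ occupies position $(c,r(i,c))$. Let $h_1>\dots>h_H$ be the distinct values of $r/q_c$ over all positions. For a matching $\mu$, let $N_t(h)$ be the number of edges of depth $h$ in $\mu_t$. The \emph{profile} of $\mu$ is the vector
\[
\big(|\mu|,\ b(\mu),\ P_1,\dots,P_L\big),\qquad\text{where } P_t=\big(|\mu_t|,\,-N_t(h_1),\dots,-N_t(h_H)\big).
\]
Given a strict \emph{tie-breaking order} $\pi$ on $C$, the \emph{extended profile} appends the indicator vector of the occupied positions, sorted by $\pi$ and then by rank. Distinct matchings have distinct extended profiles.

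\begin{definition}[TDB Rule]
$\mathrm{TDB}(S,\pi)$ is the matching with the lexicographically largest extended profile.
\end{definition}

Thus $\pi$ is consulted only after every tier has been optimized.

Each coordinate of the extended profile is a sum of contributions from the occupied positions, and its values at two matchings differ by at most $n$. Treating the coordinates as coefficients of decreasing powers of $n+1$ therefore gives position weights $w^0(c,r)$ and $w^\pi(c,r)$ with the following properties.
\begin{itemize}
\item[(W1)] Total $w^0$-weight orders matchings exactly as their profiles do. Total $w^\pi$-weight orders them exactly as their extended profiles do.
\item[(W2)] The weights do not depend on the lists.
\item[(W3)] Both weights strictly decrease in $r$. Indeed, the contributions of $(c,r)$ and $(c,r+1)$ first differ at the coordinate for depth $(r+1)/q_c$ in the tier of $c$, where they are $0$ and $-1$.
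\end{itemize}

For $w\in\{w^0,w^\pi\}$, linear programming duality for bipartite matchings \citep{AMO93} gives numbers $u_i,p_c\ge0$ such that
\begin{equation}\label{eq:dual}
u_i+p_c\ge w(c,r(i,c))\qquad\text{for all }(i,c)\in E
\end{equation}
and $\sum_iu_i+\sum_cq_cp_c$ equals the maximum weight. For any nonnegative solution of \eqref{eq:dual}, this sum bounds the weight of every matching. By complementary slackness, \eqref{eq:dual} is tight on each edge of each maximum-weight matching, and $u_i=0$ if some maximum-weight matching leaves $i$ unmatched.

\subsection{Properties of TDB}
An agent who leaves a list changes the ranks of everyone below her, and hence their weights. The next lemma shows that this has no effect if she is unmatched.

\begin{lemma}\label{lem:cutoff}
Let $\mu=\mathrm{TDB}(S,\pi)$. Let $\rho_c$ be the rank of the first unmatched agent on the list of $c$, or $\infty$ if there is none. If $S'$ arises from $S$ by changing each list $c$ only at ranks $r\ge\rho_c$, then $\mathrm{TDB}(S',\pi)=\mu$.
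\end{lemma}
\begin{proof}
Take an optimal dual solution $(u,p)$ for $w^\pi$ in $S$. If $\rho_c$ is finite, the agent in position $(c,\rho_c)$ has dual value zero. So (W3) gives
\[
p_c\ge w^\pi(c,\rho_c)>w^\pi(c,r)\qquad\text{for all } r>\rho_c .
\]
The edges of $\mu$ are tight, so $\mu$ occupies only positions with $r<\rho_c$. By (W2), it is a matching of the same weight in $S'$. The pair $(u,p)$ also satisfies \eqref{eq:dual} in $S'$: the constraints with $r<\rho_c$ are unchanged, and $p_c$ alone covers the others. Hence $\mu$ has maximum weight in $S'$, and the maximizer is unique.
\end{proof}

\begin{theorem}\label{thm:properties}
For every weak precedence order and every fixed $\pi$, TDB returns a balanced matching and satisfies:
\begin{description}
\item[i) Fundamental axioms:] eligibility compliance, non-wastefulness, respect for priorities and maximum cardinality;
\item[ii) Sequential axioms:] maximum beneficiary assignment, order preservation by swapping and respect for weak precedence;
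\item[iii) Incentive properties:] respect for improvements and no incentive to hide; moreover, no group of unmatched agents can change the matching by leaving lists;
\item[iv) Consistency properties:] independence of baseline, consistent matched agents and consistent matching.
\end{description}
If the precedence order is strict, TDB coincides with SCU.
\end{theorem}
\begin{proof}
\textbf{Axioms.} An optimal matching exists, so the first two coordinates of the profile force the output $\mu$ to be optimal. Suppose that $t$ and $\nu$ are as in Definition~\ref{def:balanced}. The two profiles agree before the block $P_t$. In case (a), $\nu$ is better in the first coordinate of that block. In case (b), let $h$ be the largest depth in $\mu_t\setminus\nu_t$. The sets $\mu_t$ and $\nu_t$ have the same edges of depth greater than $h$, and $\nu_t$ has fewer of depth $h$. So $\nu$ is again better. Hence $\mu$ is balanced, and Proposition~\ref{prop:implies} gives i), ii) and the last statement.

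\textbf{Incentives.} Let $S'$ be an improvement for $i$ over $S$, and suppose that $i$ is unmatched in $S'$. Then $S$ arises from $S'$ by changing lists only at or below the place of $i$ in $S'$. By Lemma~\ref{lem:cutoff}, the two systems have the same outcome, so $i$ is unmatched in $S$. The same lemma applies when any group of unmatched agents leaves lists.

\textbf{Consistency.} The output is uniquely specified and uses no baseline order.
\end{proof}

\subsection{Uniqueness under Weak Precedence Orders}
Balanced matchings need not maximize the profile, and two of them can route many agents through different categories. They nevertheless serve almost the same agents. Call a tier $t$ \emph{contested} if $E_t$ contains edges of equal depth that belong to different agents.

\begin{theorem}\label{thm:unique}
For every weak precedence order, any two balanced matchings $\mu$ and $\nu$ satisfy
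\[
|R(\nu)\setminus R(\mu)|\ \le\sum_{t\text{ contested}}\big\lfloor |T_t|/2\big\rfloor\ \le\ \beta .
\]
If no two edges in the same tier have equal depth, as is the case for strict orders, then $\mu=\nu$. Both statements remain true if $d$ is replaced by any function on edges that strictly increases down each list.
\end{theorem}
\begin{proof}
Decompose $\mu\sd\nu$ into pieces. By Lemma~\ref{lem:pieces}, switching a piece preserves cardinality, so a path that starts at an agent also ends at an agent. Each agent in $R(\nu)\setminus R(\mu)$ starts such a path. We charge each of these paths to the earliest tier that it visits.

Consider a path $a_0,c_1,a_1,\dots,c_\ell,a_\ell$ charged to tier $t$. Its edges are
\[
e_s=(a_{s-1},c_s)\in\nu\setminus\mu,\qquad f_s=(a_s,c_s)\in\mu\setminus\nu\qquad(1\le s\le\ell).
\]
Agent $a_0$ is unmatched in $\mu$, and $a_\ell$ is unmatched in $\nu$. Fix $s$ with $c_s\in T_t$. For any edge $g$ of $\mu$ at $c_s$, the set
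\[
\big(\mu\cup\{e_1,\dots,e_s\}\big)\setminus\{f_1,\dots,f_{s-1},g\}
\]
is a matching with the same loads as $\mu$, and it agrees with $\mu$ before tier $t$. Since (b) must fail,
\begin{equation}\label{eq:prefix}
d(g)\le\max\{d(e_j): j\le s,\ c_j\in T_t\}\qquad\text{for every $g\in\mu$ at $c_s$}.
\end{equation}
Likewise, for any edge $g$ of $\nu$ at $c_s$, the set $(\nu\cup\{f_s,\dots,f_\ell\})\setminus\{g,e_{s+1},\dots,e_\ell\}$ is a matching with the same loads as $\nu$ that agrees with $\nu$ before tier $t$. Therefore
\begin{equation}\label{eq:suffix}
d(g)\le\max\{d(f_j): j\ge s,\ c_j\in T_t\}\qquad\text{for every $g\in\nu$ at $c_s$}.
\end{equation}

Let $D$ be the largest depth of an edge of the path in $E_t$. By \eqref{eq:prefix}, this depth is attained by some $e_s\in E_t$. By \eqref{eq:suffix} with $g=e_s$, it is also attained by some $f_{s'}\in E_t$ with $s'\ge s$. These edges belong to the different agents $a_{s-1}$ and $a_{s'}$, so the tier is contested.

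Inequalities \eqref{eq:prefix} and \eqref{eq:suffix} also show that every edge of $\mu\cup\nu$ at $c_s$ or $c_{s'}$ has depth at most $D$. So each of $e_s$ and $f_{s'}$ is the deepest edge of $\mu\cup\nu$ at its category. Tier $t$ has at most $|T_t|$ such edges. Every path charged to it uses two of them, and the paths are edge-disjoint. Hence at most $\lfloor|T_t|/2\rfloor$ paths are charged to it, which proves the bound.

For the second statement, suppose that $t$ is the first tier with $\mu_t\ne\nu_t$. Since (a) fails for both matchings, $|\mu_t|=|\nu_t|$. The set $\mu_t\sd\nu_t$ has a unique deepest edge, and (b) holds against the matching that contains it. This is a contradiction. The proof used only that $d$ strictly increases down each list.
\end{proof}

If the categories of a tier share one ranking of the agents, we may use the place in that ranking as the depth. The tier is then uncontested. If all tiers are of this kind, the recipients are unique. This special case is a hard-capacity, single-institution counterpart of the uniqueness result of \citet{DIY26}.

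\subsection{Optimality of the Bounds}
To compare TDB with other rules, allow a rule $\Gamma(S,\theta)$ to take a tie-breaking input $\theta$, consisting of an arbitrary order on categories, an arbitrary order on agents, or both. The rule \emph{uses names only to break ties} if $\Gamma(\sigma S,\sigma\theta)=\sigma\Gamma(S,\theta)$ for every renaming $\sigma$ of agents and categories. Both SCU and TDB have this property. An agent is \emph{tie-dependent} in $S$ if she is matched for some $\theta$ and unmatched for another.

\begin{theorem}\label{thm:tight}
Fix any set of categories and any weak precedence order on it.
\begin{itemize}
\item[(i)] In every system, TDB has at most $\tau$ tie-dependent agents, and changing $\pi$ replaces at most $\beta$ recipients.
\item[(ii)] There is a system in which every non-wasteful, priority-respecting rule that uses names only to break ties has $\tau$ tie-dependent agents, and some change of $\theta$ replaces $\beta$ recipients. In this system, any satisfiable set of axioms that is invariant under renaming and includes non-wastefulness and respect for priorities admits matchings $\mu,\nu$ with $|R(\nu)\setminus R(\mu)|=\beta$.
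\end{itemize}
\end{theorem}
\begin{proof}
(i) The bound $\beta$ follows from Theorems~\ref{thm:properties} and~\ref{thm:unique}. For the bound $\tau$, note that the outputs for all $\pi$ maximize $w^0$ and have the same profile. Fix one optimal dual solution $(u,p)$ for $w^0$. Suppose that $i$ is matched to $c$ in one output and unmatched in another.

If $c$ formed a tier by itself, the profile would determine the ranks occupied at $c$, and the two outputs would agree there. So $c$ is one of the $\tau$ tied categories. Complementary slackness gives $u_i=0$ and $w^0(c,r(i,c))=p_c$. By (W3), at most one agent on the list of $c$ satisfies this equation.

(ii) Let $C^*=C$ and let all capacities be one. For each tier, of size $h$ say, create $\lceil h/2\rceil$ shared agents, who head all lists of that tier in the same order. End each list with one private agent.

Let $\mu$ be non-wasteful and priority-respecting. Every category is full, since otherwise its private agent would be unmatched next to a vacancy. Every shared agent is matched. Otherwise no private agent of her tier could be matched, and fewer than $\lceil h/2\rceil$ agents would have to fill $h$ categories. So exactly $\lfloor h/2\rfloor$ private agents are matched in each tier.

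Permuting the categories within tiers, together with their private agents, leaves the system unchanged. Some such permutation $\sigma$ sends all matched private agents to unmatched ones, and then $|R(\sigma\mu)\setminus R(\mu)|=\beta$. Moreover, when $h\ge2$, each private agent is the image of a matched agent under one such permutation and of an unmatched agent under another. If $\mu=\Gamma(S,\theta)$, then $\sigma\mu=\Gamma(S,\sigma\theta)$. If $\mu$ satisfies axioms that are invariant under renaming, then so does $\sigma\mu$. All claims follow.
\end{proof}

\section{Exact Uniqueness with Lotteries}
Theorem~\ref{thm:tight} rules out exact uniqueness for deterministic matchings under symmetric axioms. We now show that lotteries remove this obstacle.

A \emph{random matching} is a vector $x\in\mathbb R_{\ge0}^E$ in which each agent has service probability $y_i=\sum_cx_{ic}\le1$ and each category has load $\sum_ix_{ic}\le q_c$. These are exactly the vectors of edge probabilities of lotteries over matchings, and an implementing lottery can be found in polynomial time \citep{BCKM13}. Write $x(F)=\sum_{e\in F}x_e$.

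Call $x$ \emph{optimal} if its total load and its total load on $C^*$ equal those of an optimal matching. Every lottery implementing such an $x$ is supported on optimal matchings. Give each edge the \emph{key}
\[
\kappa_x(e)=(d(e),x_e),
\]
and compare keys lexicographically. Of two equally deep edges, the one used more often thus counts as deeper.

\begin{definition}[Ex-Ante Balanced Precedence]\label{def:exante}
A random matching $x$ is \emph{ex-ante balanced} if it is optimal and there are no tier $t$ and optimal random matching $z$ such that $z$ agrees with $x$ before tier $t$ and either
\begin{itemize}
\item[(a)] $z(E_t)>x(E_t)$, or
\item[(b)] $z(E_t)=x(E_t)$, $z$ differs from $x$ on $E_t$, and
\[
\max\{\kappa_x(e):e\in E_t,\ z_e>x_e\}<\max\{\kappa_x(e):e\in E_t,\ z_e<x_e\}.
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:random}
Every sequential reserve system, with any weak precedence order, has exactly one ex-ante balanced random matching $x$. It can be computed in polynomial time and has the following properties.
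\begin{itemize}
\item[(i)] Every lottery implementing $x$ is supported on balanced matchings. For a strict order, $x$ is the SCU matching.
\item[(ii)] Renaming agents and categories renames $x$ accordingly.
\item[(iii)] If $i\succ_cj$ and $x_{jc}>0$, then $y_i=1$. At most $k$ agents have $0<y_i<1$.
\item[(iv)] An improvement for $i$ never lowers $y_i$. In particular, hiding never raises it.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Uniqueness.} Let $x\ne z$ be ex-ante balanced, and let $t$ be the first tier where they differ. Since (a) fails for both, $x(E_t)=z(E_t)$. So the sets $U=\{e\in E_t:z_e>x_e\}$ and $W=\{e\in E_t:z_e<x_e\}$ are both nonempty. Since (b) fails for both,
\[
\max_U\kappa_x\ \ge\ \max_W\kappa_x\ >\ \max_W\kappa_z\ \ge\ \max_U\kappa_z\ >\ \max_U\kappa_x,
\]
a contradiction.

\textbf{Existence and computation.} We use the sequence of linear programs familiar from the nucleolus \citep{MPS79}. Encode the key of $e$ as the number $2j(e)+x_e$, where $d(e)$ is the $j(e)$-th smallest distinct depth. Start with the polytope $Q$ of optimal random matchings. For $t=1,\dots,L$, restrict $Q$ to the maximizers of $x(E_t)$, declare all edges of $E_t$ free, and repeat the following round until none is free.
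\begin{quote}
Let $\lambda$ be the minimum over $Q$ of the largest key of a free edge. Restrict $Q$ by requiring all free keys to be at most $\lambda$. Freeze one free edge whose key equals $\lambda$ throughout $Q$.
\end{quote}
Such an edge exists. Otherwise, averaging one point of $Q$ for each free edge would make all free keys smaller than $\lambda$. Within a tier, the levels $\lambda$ do not increase. At the end every coordinate is frozen, so $Q$ is a single point $x$.

Suppose that $t$ and $z$ are as in Definition~\ref{def:exante}. When tier $t$ begins, $Q$ consists of all optimal random matchings that agree with $x$ on earlier tiers. It contains $z$, which excludes (a).

In case (b), let $f$ be the first edge to be frozen among the edges of $E_t$ where $z$ and $x$ differ, and let $\lambda$ be its level. All these edges are free in that round, so their keys at $x$ are at most $\lambda$. By (b), the edges of $E_t$ raised by $z$ have keys below $\lambda$, and $f$ is lowered. For small $\varepsilon>0$, the point $x+\varepsilon(z-x)$ agrees with $x$ on the previously frozen edges and has all free keys at most $\lambda$. It therefore lies in $Q$ when $f$ is frozen. But its key at $f$ is below $\lambda$, a contradiction.

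The procedure solves polynomially many linear programs. To bound their size, keep the levels as variables. Each optimization then passes to a face of a polyhedron with polynomially many constraints and integer coefficients of polynomial length. Hence all levels have polynomial length.

\textbf{Properties (i)--(iii).} Let $\mu$ have probability $\alpha>0$ in a lottery implementing $x$. If $\nu$ shows that $\mu$ is not balanced, then $x+\alpha(\mathbf 1_\nu-\mathbf 1_\mu)$ shows that $x$ is not ex-ante balanced. Together with Proposition~\ref{prop:implies}, this proves (i). Property (ii) follows from uniqueness.

If $i\succ_cj$, $x_{jc}>0$ and $y_i<1$, then moving a small probability from $(j,c)$ to $(i,c)$ gives (b). So an agent with $0<y_i<1$ is, for some $c$, the last agent on the list of $c$ with $x_{ic}>0$. There are at most $k$ such agents, which proves (iii).

\textbf{Property (iv).} Let $S'$ be an improvement for $i$ over $S$, with outcomes $x'$ and $x$. Suppose that $y'_i<y_i$. Let $\rho_c$ be the rank of $i$ at $c$ in $S'$. Call a position $(c,r)$ \emph{high} if $r<\rho_c$, and \emph{low} otherwise. The high positions have the same holders in both systems, and all edges of $i$ are low in both. Write $x(c,r)$ and $x'(c,r)$ for the probabilities of positions, with value zero at empty positions. Since $y'_i<1$, property (iii) gives $x'(c,r)=0$ for $r>\rho_c$.

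Build a multigraph on the categories, the agents other than $i$, and a new vertex $o$. Each nonempty high position joins its holder to its category. Each low position joins $o$ to its category. Along position $(c,r)$, send flow $x(c,r)-x'(c,r)$ toward $c$, reversing the direction if this amount is negative.

For $a\ne i$, let $m_a$ be the total probability under $x$ of the low edges of $a$. The net outflow of $o$ is
\[
y_i-y'_i+\sum_{a\ne i}m_a\ >\ \sum_{a\ne i}m_a,
\]
and the net inflow of agent $a$ is $y'_a-y_a+m_a$. Decompose the flow into cycles and simple paths that run from vertices with net outflow to vertices with net inflow. The agents with $y'_a\le y_a$ absorb at most $\sum_am_a$ in total. So some path $P$ from $o$ ends either at a category whose load is larger under $x$ than under $x'$, or at an agent $a^*$ with $y_{a^*}<y'_{a^*}$.

The first position $(c,r)$ of $P$ is low and satisfies $x(c,r)>x'(c,r)$. All its other positions are high, because $P$ does not return to $o$. Call one of these other positions \emph{forward} if $P$ traverses it toward its category, so that $x>x'$ there, and \emph{backward} otherwise, so that $x<x'$ there. For small $\varepsilon>0$, define two vectors.
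\begin{itemize}
\item In $S'$, obtain $z'$ from $x'$ by adding $\varepsilon$ at $(c,\rho_c)$ and the forward positions, and subtracting $\varepsilon$ at the backward positions.
\item In $S$, obtain $z$ from $x$ by subtracting $\varepsilon$ at $(c,r)$ and the forward positions, and adding $\varepsilon$ at the backward positions.
\end{itemize}
The vector $z'$ is a random matching, since $y'_i<1$ and a category at the end of $P$ has spare capacity under $x'$. If $P$ ended at a category, $z'$ would have a larger total than $x'$, which is impossible. So $P$ ends at $a^*$. As $y_{a^*}<1$, the vector $z$ is also a random matching. Neither modification changes any load, so $z'$ and $z$ are optimal.

Let $t$ be the earliest tier that $P$ visits. Within this tier, let $U'$ be the positions raised in $z'$, let $U$ be those lowered in $z$, and let $W$ be the backward positions. All three sets are nonempty. We have $\kappa_{x'}>\kappa_x$ at backward positions and $\kappa_{x'}<\kappa_x$ at forward positions. Also $\kappa_{x'}(c,\rho_c)<\kappa_x(c,r)$: this holds by depth if $r>\rho_c$, and by probability if $r=\rho_c$. Since (b) fails for both $x'$ and $x$,
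\[
\max_{U'}\kappa_{x'}\ \ge\ \max_W\kappa_{x'}\ >\ \max_W\kappa_x\ \ge\ \max_U\kappa_x\ >\ \max_{U'}\kappa_{x'}.
\]
This contradiction proves (iv).
\end{proof}

\section{Implementation of the Tiered Depth Balancing Rule}
The weights $w^\pi$ are large, but they need not be written out. We run successive shortest paths on a graph of categories, a known approach to transportation problems with one small side \citep{TN95}.

\begin{theorem}\label{thm:time}
Given the ordered lists, TDB can be computed with $O(nk^2(k^2+\log n))$ elementary operations on integers of $O(\log(nk\max_cq_c))$ bits.
\end{theorem}
\begin{proof}
Start with the empty matching, and repeatedly augment along an augmenting path of maximum $w^\pi$-gain. Each intermediate matching has maximum weight among matchings of its size \citep{AMO93}. Cardinality is the first coordinate of the profile, so after at most $n$ augmentations we reach the TDB matching.

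Write $w(a,c)=w^\pi(c,r(a,c))$. To find each path, use a digraph on $C$ and a source. The arc from the source to $c$ has gain $w(a,c)$, where $a$ is the first unmatched agent on the list of $c$. The arc from $c$ to $c'$ has gain $\max_a\,(w(a,c')-w(a,c))$, over the agents $a$ matched to $c$ and eligible for $c'$. An arc is absent if no such agent exists.

A simple path or cycle in this digraph uses distinct agents. A cycle therefore yields another matching of the same size, so it has negative gain. A best path from the source to a category with a vacancy is thus a best augmenting path. The Bellman--Ford algorithm finds it with $O(k^3)$ additions and comparisons of gains.

Each position contributes to at most five coordinates of the extended profile. We store a gain as the sorted list of its $O(k)$ nonzero coordinates, and compare depths by cross-multiplication. One path then costs $O(k^4)$ operations.

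For each pair $(c,c')$, keep the candidate agents in a balanced search tree ordered by gain. An augmentation moves at most $k$ agents, and each move causes $O(k)$ tree updates, for a cost of $O(k^2\log n)$. Matched agents stay matched, so the pointers to the first unmatched agents advance at most $|E|\le nk$ times in total.
\end{proof}

\section{Conclusion}
Balanced precedence extends the SCU rule and its characterization to all weak precedence orders. For deterministic matchings, it determines the recipients up to $\beta$ replacements, and TDB leaves at most $\tau$ agents to tie-breaking. Symmetry forces both numbers. For random matchings, the ex-ante axiom determines the outcome completely.

Because depths are computed from the reported lists, the withdrawal of a recipient shifts the depths of other agents. We make no claim that the remaining recipients then keep their units. It is open whether the bound $\tau$ can be attained by a rule that gives this further guarantee and uses only the relative priorities of the agents present.

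\end{document}
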